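\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\MSE}{MSE}

\begin{document}

\title{A Quadratic Gain from Feedback for Local CNNs in Sparse-View CT of Random Union-of-Subspaces Images}
\author{Claude}
\date{Autonomous unpublished manuscript}
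\maketitle

\begin{abstract}
A convolutional neural network (CNN) can be applied once to the filtered backprojection of a sparse-view sinogram, or it can be iterated inside a projected gradient descent (PGD). We quantify the difference for parallel-beam computed tomography (CT) with equispaced views and an ideal band-limited detector, in the limit of large images. Our images are superpositions of local shapes from a finite list, arranged by any shift-equivariant function of i.i.d.\ noise, with independent, centered, smoothly distributed amplitudes.

Let $d$ be the number of degrees of freedom per pixel and $\delta$ the acquired fraction of the Nyquist number of views. Post-processing by a local Lipschitz network with position-dependent weights can make the mean-squared error arbitrarily small if $d<d_0(\delta)$, and cannot if $d>d_0(\delta)$. The threshold is explicit, and $d_0(\delta)\approx2.18\,\delta^2$ for small $\delta$. A preconditioned PGD with one such network succeeds whenever $d<d_1(\delta)$, where $d_1(\delta)\approx\delta$. No uniformly Lipschitz method succeeds if $d>2\delta$. Feedback therefore raises the attainable reduction in views from order $1/\sqrt d$ to the optimal order $1/d$.

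On large images, the iteration converges geometrically for all data and all initializations. This requires a sufficiently accurate directional filter as first layer, but no bound on the Lipschitz constant of the other layers.
\end{abstract}

\section{Introduction}
Sampling theory asks for about $\pi R$ views to reconstruct a CT image whose radius is $R$ pixels \cite{natterer}. One way to lower the dose is to acquire only a fraction $\delta$ of these views and let a learned prior make up for the rest. Let $H$ be the forward model, $y=Hx$ the sinogram, and $A$ the filtered backprojection (FBP). A CNN $F$ can then be used in two ways.

\subsubsection{Direct Methods}
The output is $F(Ay)$, so that the network acts as an artifact remover \cite{jin}. The result is never compared with the sinogram.

\subsubsection{Feedback Methods}
Gupta, Jin, Nguyen, McCann, and Unser \cite{gupta} proposed to alternate the network with a gradient step on the data misfit. They observed better reconstructions than with the direct use of the same architecture. Their theorems do not account for this gain. Convergence to a fixed point is obtained if $H$ is injective and the Lipschitz constant of the network is small enough, if the network is nonexpansive, or if certain relaxation parameters stay away from zero. The distance from that fixed point to the true image is not estimated.

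This leaves a basic question unanswered. Does feedback only improve the error by a modest amount, or does it change the number of views that are needed?

\subsection{Contribution}
We show that feedback changes the order of the number of views. The setting is an idealized parallel-beam scanner, with $\delta$ fixed and $R\to\infty$. Images follow the union-of-subspaces model of Definition~\ref{def:model}, which includes convolutional sparse codes and piecewise-constant images of occluding objects. Success means an arbitrarily small mean-squared error per pixel.
\begin{itemize}
\item We find the exact threshold of local direct methods. It depends on the prior only through its number $d$ of degrees of freedom per pixel, and it corresponds to $\delta\approx0.68\sqrt d$ for small $d$. The impossibility part covers all uniformly Lipschitz networks with receptive radius $o(R)$.
\item We show that PGD with one local network, whose weights depend on the position in the image, succeeds from $\delta\approx d$ on. For small $d$, this is within a factor $2+o(1)$ of the limit for all uniformly Lipschitz methods.
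\item We identify a first layer that makes PGD a contraction on large images, whatever the Lipschitz constant of the later layers. The resulting error bound holds for every image, with no probabilistic model.
\item We prove that the images of our model are determined by their spectrum on any symmetric open set of area larger than $d$.
\end{itemize}

\subsection{Roadmap for the Paper}
Section~\ref{sec:frame} describes the scanner and the image model. Section~\ref{sec:conv} introduces the iteration and its convergence guarantee. Section~\ref{sec:train} explains which regression problems the network has to solve. The thresholds are stated in Section~\ref{sec:res}.

\subsection{Related and Prior Work}
The convergence of plug-and-play schemes \cite{pnp} is commonly secured by a bound on a Lipschitz constant \cite{ryu}, and more recently by architectural design \cite{pritchard}. Recovery guarantees for PGD on nonconvex sets rest on random measurements or restricted isometries \cite{oymak,golbabaee,traonmilin}. Here, both convergence and recovery come from the geometry of the scanner.

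For CT, J{\o}rgensen and Sidky \cite{jorgensen} documented empirical phase transitions and noted the lack of a theory for them. Petra and Schn\"orr \cite{petra} analyzed random sparse images seen along a few lattice directions. Alberti \emph{et al.} \cite{alberti} proved that about $s$ random views, up to logarithms, suffice for images with $s$ nonzero wavelet coefficients. Our guarantee uses about $s/R$ equispaced views for $s$ degrees of freedom, but it is an average-case statement. We are not aware of an earlier separation between the numbers of views needed by direct and feedback networks.

Several ingredients are borrowed. The description of angular aliasing in Proposition~\ref{prop:alias}(ii) is due to Stefanov \cite{stefanov}. Reconstruction from the outside inward goes back to Cormack \cite{cormack}. A decoding front also underlies spatial coupling \cite{djm}, where specially designed random matrices reach the dimension bound of Wu and Verd\'u \cite{wu}. Theorem~\ref{thm:band} shows that a density condition of Landau type \cite{landau} is sufficient for our random model; see \cite{lachieze} for other rigidity effects of spectral gaps. Its proof pairs a zero--one law with a dimension count, in the spirit of \cite{kudekar}, and uses Herman's subharmonicity trick \cite{herman}.

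\section{Theoretical Framework}\label{sec:frame}
Theorem~\ref{thm:main} is proved in the Appendix. All other proofs are in the supplementary material that follows it.

\subsection{Notation}
The Fourier transform of a sequence on $\Z^2$ is $\hat x(\xi)=\sum_nx[n]\ee^{-2\pi\ii n\cdot\xi}$, with $\xi\in\TT^2=[-\frac12,\frac12)^2$. The inverse transform of $\varphi$ is $\check\varphi$. The area of $\Omega\subset\TT^2$ is $|\Omega|$. We write $\cE_\Omega$ for the subspace of $\ell_2(\Z^2)$ with spectrum in $\Omega$, and $\Pi_\Omega$ for the orthogonal projector onto it. Likewise, $\Pi_\cU$ projects onto a closed subspace $\cU$. The unit impulse at $n$ is $\one_n$, and $\one_Q$ is the restriction to a set $Q$.

The polar angle of $\xi$ is $\theta(\xi)$. We set $\xi^\perp=(-\xi_2,\xi_1)$, $B=\{0<|\xi|<\frac12\}$, and $\sinc t=\sin(\pi t)/(\pi t)$. Positive constants $c,C$ may change from line to line and never depend on $R$.

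\subsection{Forward Model}
Fix $\delta\in(0,1]$. The number of views $V$ tends to infinity, and $R$ is defined by
\[
V=\delta\pi R.
\]
An image is a real sequence supported in $D_R=\{n\in\Z^2:|n|<R\}$, a set of $N$ pixels. For $0\le v<V$, let $\omega_v$ be the unit vector at angle $\pi v/V$. An ideal detector with the same pitch as the pixels records
\[
(Hx)[v,m]=\sum_nx[n]\sinc(m-n\cdot\omega_v),\qquad m\in\Z.
\]
The Fourier series of view $v$ is $\hat x(\sigma\omega_v)$, $|\sigma|<\frac12$. We therefore identify a sinogram with a function on these lines, and take its norm in $L_2(\mu)$, where
\[
\int f\,\mathrm d\mu=\frac\pi V\sum_{v=0}^{V-1}\int_{-1/2}^{1/2}f(\sigma\omega_v)\,|\sigma|\,\mathrm d\sigma.
\]
The measure $\mu$ converges weakly to the area measure on $B$. For this norm, the adjoint $A$ of $H$ is the FBP with the ramp filter, evaluated on all of $\Z^2$. We have $AHx=K_1*x$, where
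\[
K_\varphi[n]=\int\varphi(\xi)\ee^{2\pi\ii n\cdot\xi}\,\mathrm d\mu(\xi).
\]
The artifacts of FBP are governed by the vector field
\[
a(\xi)=\delta\,\xi^\perp/|\xi|^2 .
\]

\begin{prop}\label{prop:alias}
The following statements hold.
\begin{enumerate}
\item[(i)] $\|Hx\|\le C\|x\|$ for $x$ supported in $D_{3R}$. Consequently, $\|\one_{D_{3R}}Ay\|\le C\|y\|$, and convolution with $K_\varphi$ has norm at most $C\|\varphi\|_\infty$ on $\ell_2(D_{3R})$.
\item[(ii)] If $\varphi\in C_c^\infty(B)$, then $K_\varphi=\sum_{j\in\Z}K_{\varphi,j}$, where $\hat K_{\varphi,j}=\varphi\,\ee^{2\ii Vj\theta}$. For all $c,M>0$,
\[
|K_{\varphi,j}[n]|\le C(R+R|j|+|n|)^{-M}
\]
whenever $|n/R+ja|\ge c$ on $\supp\varphi$ and either $|n|\le4R$ or $|j|\le1$.
\item[(iii)] If $\varphi\in C_c^\infty(B)$, then $\|K_{\varphi,\pm1}\|_\infty\le C/R$.
\end{enumerate}
\end{prop}

In words, the content of the FBP at frequency $\xi$ near the point $Ru$ is the true content there, plus the content at the same frequency near the points $R(u+ja(\xi))$, $j\ne0$.

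\subsection{Image Model}
\begin{defn}\label{def:model}
A \emph{union-of-subspaces field} is a random field
\[
X[m]=(W\alpha)[m]=\sum_{n\in\Z^2}h_{b[n]}[m-n]\cdot\alpha[n]
\]
with the following properties.
\begin{enumerate}
\item The \emph{labels} $b[n]$ take finitely many values and are a measurable shift-equivariant function of an i.i.d.\ field.
\item Each $h_b:\Z^2\to\R^p$ has finite support. The $p$ components of $h_{b[n]}[\cdot-n]$, which may vanish, are the \emph{atoms} at $n$.
\item The components of the \emph{amplitudes} $\alpha[n]\in\R^p$ are i.i.d.\ and independent of the labels. They have mean zero, unit variance, and finite Fisher information $I$. In particular, their density is bounded.
\end{enumerate}
The image to be scanned is $x=\one_{D_R}X$.
\end{defn}

The labels may be produced from white noise by a convolutional generator of any depth. Independent labels give convolutional sparse codes. For a second example, drop shapes from a finite list at random positions and in random order, and let the atoms be the indicators of their visible parts. This gives the piecewise-constant ``dead leaves'' images.

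To count degrees of freedom, we use the von Neumann dimension \cite{luck}. For a stationary random closed subspace $\cU$ of $\ell_2(\Z^2)$, it is
\[
\dim\cU=\E\|\Pi_\cU\one_0\|^2,
\]
with a sum over components for vector-valued sequences. It is additive on orthogonal sums, and it vanishes only if $\cU=\{0\}$ almost surely. We have $\dim\cE_\Omega=|\Omega|$, while $\dim\ell_2(\Lambda)$ is the density $\mathbb P(0\in\Lambda)$ of a stationary set $\Lambda$. Every bounded stationary random operator $M$ satisfies
\begin{equation}\label{eq:rank}
\dim\overline{M\cU}=\dim\cU-\dim(\cU\cap\ker M).
\end{equation}
Indeed, the partial isometry $J$ in the polar decomposition of $M\Pi_\cU$ satisfies $\E\sum_m|J[m,0]|^2=\E\sum_m|J[0,m]|^2$ by stationarity.

Let $\cS$ be the closed span of the atoms. We define
\[
d=\dim\cS.
\]
For dead leaves, $d$ is the number of visible objects per pixel.

\subsection{Recovery from a Frequency Band}
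Let $\Omega=-\Omega$ be open. We say that a stationary field $X$ is \emph{determined by} $\Omega$ if, for some real even $\varphi\in C_c^\infty(\Omega)$, the value $X[0]$ is almost surely a measurable function of the field $\check\varphi*X$.

\begin{thm}\label{thm:band}
A union-of-subspaces field is determined by every symmetric open set $\Omega$ with $|\Omega|>d$.
\end{thm}

The labels are not given to the decoder, and $\Omega$ can have any shape. The randomness of the labels matters. Gaussian white noise on a random coset of $2\Z^2$ has $d=1/4$, yet it is not determined by any $\frac12\Z^2$-periodic set of area less than $1$.

\section{Feedback with Guaranteed Convergence}\label{sec:conv}
For $|u|\le1$, consider the symmetric open sets
\begin{align*}
\Omega_u&=\{\xi\in B:\ |u+a(\xi)|>1,\ |u-a(\xi)|>1\},\\
\Sigma_u&=\{\xi\in B:\ |u\cdot\xi^\perp|<\delta/2\}.
\end{align*}
The frequencies in $\Omega_u$ are free of artifacts at $Ru$, since all their aliases fall outside the image. The strip $\Sigma_u$ contains $\Omega_u$. Its role comes from the identity
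\begin{equation}\label{eq:out}
|u+ja(\xi)|^2-|u|^2=\frac{\delta}{|\xi|^2}\big(j^2\delta+2j\,u\cdot\xi^\perp\big),
\end{equation}
whose right-hand side is positive for $\xi\in\Sigma_u$ and $j\neq0$. Within the strip, artifacts come only from points that are farther from the center. Once these points have been reconstructed, feedback subtracts their artifacts.

By a \emph{CNN} we mean a map of the form
\[
F(z)[n]=f_i\big((g_i*z)|_{n+Q_i}\big),\qquad n\in D_R,\ n/R\in U_i,
\]
with $F(z)=0$ outside $D_R$. The finitely many cells $U_i$ partition the unit disk. The $g_i$ are finite real filters, the $Q_i$ are finite windows, and the \emph{heads} $f_i$ are ReLU networks. None of them depends on $R$. Weights are thus shared within each cell.

We call $F$ a \emph{strip network with tolerance} $\eta$ if
\[
\|g_i-\check\varphi_i\|_1\le\eta,
\]
where each $\varphi_i\in C_c^\infty(B)$ is real, even, and supported in $\Sigma_u$ for all $u\in\overline{U_i}$. We run PGD for the ramp-weighted misfit $\frac12\|Hx-y\|^2$ with unit step and no relaxation:
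\begin{equation}\label{eq:pgd}
x_{k+1}=G(x_k):=F\big(x_k+A(y-Hx_k)\big).
\end{equation}

\begin{thm}\label{thm:conv}
Fix the cells, the functions $\varphi_i$, and arbitrary Lipschitz heads. There are $\eta_0,C>0$ such that, for each strip network with these data and tolerance $\eta\le\eta_0$, the following holds when $R$ is large enough.
\begin{enumerate}
\item[(i)] For every $y$, the map $G$ has a unique fixed point $x^*$, which is a $C$-Lipschitz function of $y$.
\item[(ii)] For every initial image $x_0$,
\[
\|x_k-x^*\|\le C2^{-k}\|x_0-x^*\|.
\]
\item[(iii)] For every image $x$,
\[
\|x^*-x\|\le C\big(\|F(x)-x\|+\|Hx-y\|\big).
\]
\end{enumerate}
\end{thm}

Statement (iii) is a worst-case guarantee. Any image that is nearly fixed by the network and nearly consistent with the data is close to the reconstruction. The network need not be idempotent.

\section{Training the CNN}\label{sec:train}
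The heads are fitted to clean images from which all frequencies outside a strip have been removed. The loss of head $i$ is
\begin{equation}\label{eq:loss}
\E\big|X[0]-f_i\big((\check\varphi_i*X)|_{Q_i}\big)\big|^2 .
\end{equation}
Neither sinograms nor iterates enter it. Errors travel inward, so the outer heads must be accurate enough to offset the sensitivity of the inner ones. We therefore fit the heads sequentially, from the center to the boundary, and truncate the filters last.

For an estimate $\tilde x$ computed from $y=Hx$, let $\MSE(\tilde x)=\E\|\tilde x-x\|^2/N$.

\begin{prop}\label{prop:train}
Let $X$ be any stationary field with finite variance, let $x=\one_{D_R}X$, and let $\varepsilon>0$.
\begin{enumerate}
\item[(i)] If $X$ is determined by $\Sigma_u$ for all $|u|=1$, then some strip network satisfies the conclusions of Theorem~\ref{thm:conv} and $\limsup_R\MSE(x^*)\le\varepsilon$.
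\item[(ii)] If $X$ is determined by $\Omega_u$ for all $|u|\le1$, then some CNN satisfies $\limsup_R\MSE(F(Ay))\le\varepsilon$.
\end{enumerate}
\end{prop}

\section{Results}\label{sec:res}
The area $|\Omega_u|$ is continuous in $u$, because the sets $\{|u\pm a|=1\}$ are null. Define
\begin{align*}
d_0(\delta)&=\min_{|u|\le1}|\Omega_u|,\\
d_1(\delta)&=\tfrac12\big(\delta\sqrt{1-\delta^2}+\arcsin\delta\big).
\end{align*}
The second quantity is the area of $\Sigma_u$ for $|u|=1$.

\begin{thm}\label{thm:main}
Let $X$ be a union-of-subspaces field with $d$ degrees of freedom per pixel.
\begin{enumerate}
\item[(i)] If $d<d_0(\delta)$, then for every $\varepsilon>0$ some CNN satisfies $\limsup_R\MSE(F(Ay))\le\varepsilon$.
\item[(ii)] If $d>d_0(\delta)$, there is $c>0$ with the following property. Let $L<\infty$ and $r_R=o(R)$. If each $\tilde x[n]$ is an $L$-Lipschitz function of the values of $Ay$ within distance $r_R$ of $n$, then $\liminf_R\MSE(\tilde x)\ge c$. These functions may depend on $n$ and $R$.
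\item[(iii)] If $d<d_1(\delta)$, then for every $\varepsilon>0$ there is a CNN for which \eqref{eq:pgd} satisfies the conclusions of Theorem~\ref{thm:conv} and $\limsup_R\MSE(x^*)\le\varepsilon$.
\item[(iv)] If $d>2\delta$, there is $c>0$ such that $\liminf_R\MSE(\tilde x)\ge c$ for all maps $y\mapsto\tilde x$ whose Lipschitz constants are bounded in $R$.
\end{enumerate}
\end{thm}

All Lipschitz constants refer to the Hilbert norms introduced above. Every $\Omega_u$ contains the punctured disk of radius $\delta/2$, and $\Omega_0$ lies in the disk of radius $\delta$. Together with the concavity of $d_1$, this gives
\[
\tfrac\pi4\delta^2\le d_0(\delta)\le\pi\delta^2,\qquad\tfrac\pi4\delta\le d_1(\delta)\le\delta.
\]
As $\delta\to0$, we have $d_1(\delta)/\delta\to1$, and integration in polar coordinates yields
\[
\frac{d_0(\delta)}{\delta^2}\to\min_{0\le r<1}\frac{2\big(\arccos r-r\sqrt{1-r^2}\big)}{(1-r^2)^2}\approx2.175 .
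\]
For small $d$, the theorem is summarized in Table~\ref{tab}.

\begin{table}[h]
\centering
\caption{Leading-order thresholds for small $d$, with $s=dN$.}\label{tab}
\begin{tabular}{lcc}
\hline\hline
Method & Views $V$ & Reduction $1/\delta$\\\hline
Local direct (sharp) & $1.20\sqrt s$ & $1.47/\sqrt d$\\
Local with feedback (sufficient) & $s/R$ & $1/d$\\
Any Lipschitz method (necessary) & $s/(2R)$ & $2/d$\\\hline\hline
\end{tabular}
\end{table}

About $2RV$ rays meet the image, so feedback uses about two rays per degree of freedom. The size of the network and the number of iterations needed for a given error do not grow with $R$. Some restriction on the receptive field in (ii) is unavoidable, since a global network could itself carry out \eqref{eq:pgd}.

\section{Conclusion}
A local network that sees the FBP once must rely on the frequencies that are free of aliasing, and at the worst location these have area of order $\delta^2$. With feedback, it can also use the frequencies whose aliases have already been reconstructed, which have area of order $\delta$. For large union-of-subspaces images and an ideal detector, the two areas give the thresholds of Theorem~\ref{thm:main}.

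Three questions remain open. We do not know whether local feedback can close the gap between $d_1(\delta)$ and $2\delta$. We give no explicit bound on the size of the networks, on their noise amplification, or on the image size at which the limit becomes accurate. Finally, we prove that heads with a small loss \eqref{eq:loss} exist, but not that gradient-based training finds them.

\section*{Appendix\\Proof of Theorem~\ref{thm:main}}
Statements (i) and (iii) follow from Theorem~\ref{thm:band} and Proposition~\ref{prop:train}.

Both converses use a form of the van Trees inequality \cite{gill}, applied conditionally on the labels. Let $\ell$ be a linear function and $f$ a Lipschitz function of finitely many amplitudes. Suppose that $|f(\alpha+tw)-f(\alpha)|\le\kappa|t|$ for all $\alpha$ and $t$. Then
\begin{equation}\label{eq:vt}
\ell(w)-\kappa\le\sqrt I\,\|w\|\,\big(\E|\ell(\alpha)-f(\alpha)|^2\big)^{1/2}.
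\end{equation}
To see this, let $\varsigma$ be minus the gradient of the log-density of these amplitudes. Integration by parts gives
\[
\E\big[(\ell-f)\ip{\varsigma}{w}\big]=\E\,\partial_w(\ell-f)\ge\ell(w)-\kappa .
\]
Since $\E\ip{\varsigma}{w}^2\le I\|w\|^2$, the Cauchy--Schwarz inequality yields \eqref{eq:vt}.

\subsection*{Statement (ii)}
We perturb the image near a pixel, and cancel the effect on the nearby FBP by changing amplitudes far away.

\emph{Step 1: Frequencies.} The operator $\E WW^*$ is a convolution. Its transfer function $\rho$ is an even, nonnegative trigonometric polynomial. It is nonzero because $d>0$, so its zero set is null. Choose $|u_0|<1$ with $|\Omega_{u_0}|<d$, and put
\[
B_\pm=\{\xi\in B:\ |u_0\pm a(\xi)|<1,\ \rho(\xi)\ne0\}.
\]
The open set $B_+\cup B_-\cup(\TT^2\setminus\overline B)$ has area $1-|\Omega_{u_0}|$. It thus contains a compact symmetric set $\Gamma$ with $|\Gamma|>1-d$.

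Choose nonnegative $\psi_\pm\in C_c^\infty(B_\pm)$ with $\psi_-(\xi)=\psi_+(-\xi)$, such that $\psi=\psi_++\psi_-$ is at most $1$ and equals $1$ on $\Gamma\cap B$. There are a neighborhood $U$ of $u_0$ and $c_1>0$ such that, for $u\in U$, we have $|u|\le1-c_1$ and $|u\pm a|\le1-c_1$ on $\supp\psi_\pm$.

Fix a pixel $n$ with $n/R\in U$ and move the origin to $n$. The image domain becomes $D=D_R-n$. All estimates below are uniform in $n$.

\emph{Step 2: The local perturbation.} Let $\mathcal K=\ker(\Pi_{\Gamma^c}W)$. By \eqref{eq:rank} and $|\Gamma^c|<d$, its dimension exceeds that of $\ker W$. Hence, by stationarity, the real vector $w_0=\Pi_{\mathcal K}W^*\one_0$ satisfies
\[
\beta:=\E(Ww_0)[0]=\E\|w_0\|^2>0 .
\]
Given $\tau>0$, choose a function $w$ of the labels with $\|w\|\le C$ and $\E\|w-w_0\|^2\le\tau^2$ that takes finitely many values, all finitely supported. Then $e=Ww$ also takes finitely many values, and
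\begin{equation}\label{eq:local}
\E e[0]\ge\beta-C\tau,\qquad\E\|\Pi_{\Gamma^c}e\|\le C\tau .
\end{equation}
In this proof, constants written $C$ do not depend on $\tau$ or $L$.

\emph{Step 3: The remote perturbation.} For each possible value of $e$, define the real sequence $v$ by
\[
\hat v=\frac{\hat e}{\rho}\big(\psi_+\ee^{-2\ii V\theta}+\psi_-\ee^{2\ii V\theta}\big).
\]
We have $\|v\|\le C$, and $\|v\|_\infty=O(1/R)$ by Proposition~\ref{prop:alias}(iii). By Proposition~\ref{prop:alias}(ii), $v$ has $\ell_1$ norm $o(1)$ on the set $|n+m|\ge(1-c_1/2)R$. The same holds on $|m|\le\delta R$, since $|a|\ge2\delta$.

Perturb the amplitudes in the direction $\tilde w=w-W^*v$, whose norm is at most $C$. The image changes by $\one_D(z_1-z_2)$, where
\[
z_1=e-\check\rho*v,\qquad z_2=(WW^*-\E WW^*)v .
\]
Its value at the origin changes by $e[0]+o(1)$.

\emph{Step 4: The effect on the FBP.} Let $Q$ be the receptive field of the origin. We treat each of the finitely many values of $e$ as deterministic.

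On the measured lines, $\ee^{2\ii V\theta}=1$, so that $\hat z_1=(1-\psi)\hat e$ there. Truncation to $D$ changes $z_1$ by $o(1)$ in $\ell_1$. Therefore,
\[
\|H\one_Dz_1\|^2\to\int_B(1-\psi)^2|\hat e|^2\le\|\Pi_{\Gamma^c}e\|^2 .
\]
By Proposition~\ref{prop:alias}(i),
\begin{equation}\label{eq:z1}
\|\one_QAH\one_Dz_1\|\le C\|\Pi_{\Gamma^c}e\|+o(1).
\end{equation}

Next, $z_2[m]=\sum_q\zeta_q[m]v[m+q]$. The sum is finite, and each $\zeta_q$ is a bounded, centered, equivariant function of the i.i.d.\ field. Suppose first that these functions have finite range. Distant terms are then uncorrelated, and for $m\in Q$,
\[
\E|(AH\one_Dz_2)[m]|^2=O\big(\|v\|_\infty^2\|\one_{D_{3R}}K_1\|^2\big)=O(R^{-2}).
\]
Here we applied Proposition~\ref{prop:alias}(i) to $K_1=AH\one_0$. Since $Q$ has $o(R^2)$ pixels,
\begin{equation}\label{eq:z2}
\E\|\one_QAH\one_Dz_2\|^2\to0 .
\end{equation}
In general, approximate each $\zeta_q[0]$ in $L_2$ by a centered function of finite range. The resulting change in $z_2$ has arbitrarily small mean-squared norm, uniformly in $R$. Thus \eqref{eq:z2} persists by Proposition~\ref{prop:alias}(i).

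\emph{Step 5: Conclusion.} Apply \eqref{eq:vt} in the direction $\tilde w$ to the pixel value and its estimate, with $\kappa=L\|\one_QAH\one_D(z_1-z_2)\|$. Averaging over the labels and using \eqref{eq:local}--\eqref{eq:z2}, we obtain, in the original coordinates,
\[
\beta-C(1+L)\tau-o(1)\le C\big(\E|\tilde x[n]-x[n]|^2\big)^{1/2}.
\]
Take $\tau$ so small that the left-hand side eventually exceeds $\beta/2$. The pixels with $n/R\in U$ form a fixed positive fraction of $D_R$, which proves (ii).

\subsection*{Statement (iv)}
Let $H_0$ keep only the samples with $|m|\le R+\sqrt R$. Its rank is at most $(2\delta+o(1))N$. The decay of $\sinc$ gives $\|H-H_0\|_\HS^2=O(N/\sqrt R)$ on $\ell_2(D_R)$, where $\HS$ denotes the Hilbert--Schmidt norm.

By Lemma~\ref{lem:rank}(i) below, there are $r$ and $\varepsilon>0$ such that the $r$-pivots of $\cS$ have density at least $2\delta+2\varepsilon$. Consider the associated vectors $g_l$ that are supported in $D_R$. By \eqref{eq:eig} with $\Omega=\TT^2$, all but $\varepsilon N$ eigenvalues of their Gram matrix exceed a positive constant. Each $g_l$ is a combination of nearby atoms with bounded coefficients. We thus obtain a space of images, of expected dimension at least $(2\delta+\varepsilon-o(1))N$, in which every unit vector is of the form $Ww$ with $\|w\|\le C$.

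Let $(e_i)$ be an orthonormal basis of the intersection of this space with $\ker H_0$. Its expected size is at least $(\varepsilon-o(1))N$, and
\[
\sum_i\|He_i\|^2\le\|H-H_0\|_\HS^2=o(N).
\]
If the estimator is $L$-Lipschitz, all but $o(N)$ indices satisfy $L\|He_i\|\le\frac12$. For each of them, \eqref{eq:vt} bounds the conditional mean of $\ip{\tilde x-x}{e_i}^2$ below by a positive constant that does not depend on $L$. Summing over $i$ proves (iv). \hfill$\square$

\section{Supplementary Material}

\subsection{Proof of Proposition~\ref{prop:alias}}
(i) Every square of side $1/R$ has $\mu$-measure at most $C/R^2$. Near the origin, this follows from $\mu(\{|\xi|<t\})\le\pi t^2$. At distance $t\ge3/R$, the square meets at most $1+CV/(Rt)$ lines, each of which contributes at most $Ct/(VR)$.

Let $\chi$ be a Schwartz function equal to $1$ on the disk of radius $3$. On $\R^2$, we have $\hat x=\hat x*R^2\hat\chi(R\,\cdot)$. Hence
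\[
|\hat x(\xi)|^2\le C\int_{\R^2}|\hat x(\xi')|^2R^2|\hat\chi(R(\xi-\xi'))|\,\mathrm d\xi'.
\]
Integrate against $\mu$, and use the periodicity of $\hat x$ and the bound on squares. This gives $\|Hx\|^2\le C\|x\|^2$. The other two claims follow by duality and from $K_\varphi*x=A(\varphi Hx)$.

(ii) A smooth $2\pi$-periodic function $f$ satisfies
\[
\frac\pi V\sum_{v=0}^{2V-1}f(\pi v/V)=\sum_{j\in\Z}\int_0^{2\pi}f(\theta)\ee^{2\ii Vj\theta}\,\mathrm d\theta .
\]
In polar coordinates, this is the claimed expansion. The phase of $K_{\varphi,j}[n]$ is $2\pi(n\cdot\xi+j\delta R\theta)$, with gradient $2\pi(n+jRa)$. Let $\lambda=R+R|j|+|n|$. Since $2\delta\le|a|\le C$ on $\supp\varphi$, the hypotheses make this gradient at least $c\lambda$ in norm. All derivatives of the phase are $O(\lambda)$. Repeated integration by parts gives the bound.

(iii) The Hessian of $\theta$ has determinant $-|\xi|^{-4}$, so each local branch of its graph has nonzero Gaussian curvature. The Fourier transform of a smooth, compactly supported density on such a surface in $\R^3$ decays like the inverse of the frequency \cite[Ch.~VIII, \S3]{stein}. We apply this at the frequency $(n,\pm\delta R)$. \hfill$\square$

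\subsection{Proof of Theorem~\ref{thm:band}}
We first treat interpolation on random sets of pixels, then general atoms, and finally unknown labels.

\begin{lem}\label{lem:01}
Let $\Lambda\subset\Z^2$ be an equivariant function of finite range of an i.i.d.\ field. Let $\Omega$ be open, with area larger than the density of $\Lambda$. Almost surely, for every $l\in\Z^2$ there is $f_l\in\cE_\Omega$ with $f_l[l]=1$ and $f_l=0$ on $\Lambda\setminus\{l\}$.
\end{lem}

\begin{proof}
Consider the event that such an $f_0$ exists with spectrum in a compact subset of $\Omega$. Take a compact $\Omega'\subset\Omega$ whose area exceeds the density of $\Lambda$. By \eqref{eq:rank}, the elements of $\cE_{\Omega'}$ that vanish on $\Lambda$ form a space of positive dimension. The event therefore has positive probability.

The event is unaffected by adding or removing a point $m_0\ne0$ of $\Lambda$. Indeed, $f_0[m]$ can be multiplied by
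\[
\frac{\ee^{2\pi\ii t\cdot m}-\ee^{2\pi\ii t\cdot m_0}}{1-\ee^{2\pi\ii t\cdot m_0}},
\]
where $t\cdot m_0\notin\Z$ and $t$ is so small that the spectrum stays in a compact subset of $\Omega$. It is thus a tail event of the i.i.d.\ field, and it has probability one by Kolmogorov's law. Stationarity extends the conclusion to all $l$.
\end{proof}

The \emph{pivot} of a nonzero, finitely supported sequence is the lexicographically first point of its support. An \emph{echelon family} is a stationary random family $(g_l)_{l\in P}$ of translates of sequences from a fixed finite list, where $g_l$ has pivot $l$ and $g_l[l]=1$.

\begin{lem}\label{lem:det}
Let $(g_l)_{l\in P}$ be an echelon family, let $\Omega$ be open, and let $\overline{\Omega'}\subset\Omega$. Suppose that there are $f_l\in\cE_{\Omega'}$, with norms bounded by a constant, such that $\det(f_l[m])_{l,m\in P'}=1$ for every finite $P'\subset P$. Then, for $0<\sigma<1$, the Gram matrix $\Theta_{P'}$ of $(\Pi_\Omega g_l)_{l\in P'}$ satisfies
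\begin{equation}\label{eq:eig}
\#\{\text{eigenvalues below }\sigma\}\le\frac{C\,\#P'}{\log(1/\sigma)} .
\end{equation}
Moreover, the dimension of the closed span of $(\Pi_\Omega g_l)_{l\in P}$ equals the density of $P$.
\end{lem}

\begin{proof}
Since the list is finite, there is $\nu\in\Z^2$ with $\nu\cdot(m-l)>0$ whenever $m\in\supp g_l\setminus\{l\}$. Define
\[
g_l^z[m]=z^{\nu\cdot(m-l)}g_l[m],\qquad\Delta(z)=\det\big(\ip{g_l^z}{f_{l'}}\big)_{l,l'\in P'} .
\]
Then $\Delta$ is a polynomial, and $|\Delta(0)|=1$ because $g_l^0=\one_l$. On the unit circle, $|\Delta|^2$ is at most the product of the Gram determinants of the two families. By Hadamard's inequality, it is at most $C^{\#P'}$.

For $z=\ee^{2\pi\ii t}$, the sequence $g_l^z$ is a modulation of $g_l$ by $t\nu$, up to a phase. We move this modulation onto $f_{l'}$. For $|t|\le t_0$, with $t_0>0$ fixed, the modulated $f_{l'}$ lies in $\cE_\Omega$, so that $g_l$ can be replaced with $\Pi_\Omega g_l$. On this arc, $|\Delta|^2\le C^{\#P'}\det\Theta_{P'}$. Jensen's formula now gives
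\[
0\le\int_{-1/2}^{1/2}\log|\Delta(\ee^{2\pi\ii t})|^2\,\mathrm dt\le C\,\#P'+2t_0\log\det\Theta_{P'} .
\]
The full Gram operator $\Theta$ has norm at most $C$, and \eqref{eq:eig} follows.

Let $\Pi$ project onto $\ker\Theta\subset\ell_2(P)$, and let $Q$ be a square of side $n$. By \eqref{eq:eig},
\[
\tr(\one_Q\Pi\one_Q)\le\frac{Cn^2}{\log(1/\sigma)}+\frac1\sigma\|\Theta^{1/2}\one_Q\Pi\|_\HS^2 .
\]
Since $\Theta^{1/2}\Pi=0$, the last norm is at most $C\|\one_Q\Pi-\Pi\one_Q\|_\HS$. The mean square of this commutator norm is
\[
\sum_m\E|\Pi[0,m]|^2\,\#\big(Q\,\triangle\,(Q+m)\big)=o(n^2).
\]
Let $n\to\infty$ and then $\sigma\to0$. We get $\dim\ker\Theta=0$, and \eqref{eq:rank} completes the proof.
\end{proof}

Let $b'$ be a second label field, jointly stationary with the i.i.d.\ field that generates $b$. Denote its synthesis operator by $W'$ and the closed span of its atoms by $\cS'$. Put $\cU=\overline{\cS+\cS'}$. The case $b'=b$ is allowed.

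A \emph{pivot of} $\cU$ is the pivot of a finite combination of atoms of the two fields. It is an \emph{$r$-pivot} if the atoms within distance $r$ of it suffice. By fixing one real normalized combination for each local pattern of labels, we obtain an echelon family indexed by the $r$-pivots. As $r\to\infty$, the $r$-pivots exhaust the pivots.

\begin{lem}\label{lem:rank}
\emph{(i)} The density of the pivots of $\cU$ is $\dim\cU$.

\emph{(ii)} If $\Omega$ is open and $|\Omega|>d$, there is an integer $s\ge1$ such that
\[
\dim\overline{\Pi_\Omega\cU}\ge d+(\dim\cU-d)/s^2 .
\]
\end{lem}

\begin{proof}
(i) Lemma~\ref{lem:det}, with $\Omega=\Omega'=\TT^2$ and $f_l=\one_l$, shows that $\dim\cU$ is at least the density of the $r$-pivots for every $r$. Conversely, for a square $Q$, the trace of $\one_Q\Pi_\cU\one_Q$ is at most the dimension of the span of the atoms that meet $Q$. This is at most the number of pivots within a fixed distance of $Q$. Take expectations and let $Q$ grow.

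(ii) Choose an open set $\Omega_1$ with $|\Omega_1|>d$ and an integer $s$ such that $\Omega'=\Omega_1+[-\frac1s,\frac1s]^2$ has its closure in $\Omega$. Fix $0<\varepsilon<|\Omega_1|-d$.

The pivots of $\cS$ have density $d$ and are an equivariant function of the i.i.d.\ field. They therefore agree, outside a set of density $\varepsilon$, with some $\Lambda$ of finite range. Apply Lemma~\ref{lem:01} to $\Lambda$ and $\Omega_1$, taking each $f_l$ of least norm. Let $P_0$ consist of the $r$-pivots $l$ of $\cU$ with $\|f_l\|\le M$. For large $r$ and $M$, it omits at most density $2\varepsilon$ of the pivots of $\cU$.

Let $Z$ be an independent, uniformly chosen coset of $s\Z^2$, and put
\[
P_1=P_0\cap\Lambda,\qquad P_2=(P_0\setminus\Lambda)\cap Z .
\]
Their densities are at least $d-3\varepsilon$ and $(\dim\cU-d-3\varepsilon)/s^2$, respectively. For $l\in P_2$, multiply $f_l[m]$ by
\[
\sinc\frac{m_1-l_1}{s}\,\sinc\frac{m_2-l_2}{s}.
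\]
The product lies in $\cE_{\Omega'}$, has norm at most $M$, equals $1$ at $l$, and vanishes at all other points of $P=P_1\cup P_2$. The matrix $(f_l[m])_{l,m\in P}$ is now block triangular with identity diagonal blocks. Lemma~\ref{lem:det} shows that $\dim\overline{\Pi_\Omega\cU}$ is at least the density of $P$. Let $\varepsilon\to0$.
\end{proof}

Now choose a real even $\varphi\in C_c^\infty(\Omega)$ that is nonzero on a set of area larger than $d$, and replace $\Omega$ with $\{\varphi\ne0\}$. Let $\Phi$ be convolution with $\check\varphi$, and let $Y=\Phi X$. Take two copies of all the underlying random variables, conditionally independent given $Y$, and mark the second with a prime. The pair is jointly stationary, and $\Phi X=\Phi X'$.

\begin{lem}\label{lem:ent}
For these two copies, $\cN=\cE_\Omega\cap\cS^\perp$ is almost surely orthogonal to $\cS'$.
\end{lem}

\begin{proof}
Otherwise, $\beta=\E\|W'^*\Pi_\cN\one_0\|^2>0$. We show that $\alpha'$ would then satisfy too many linear constraints. Fix a small $\tau>0$. The constants below do not depend on $\tau$.

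The range of $\Phi$ is dense in $\cE_\Omega$. There is thus a real, finitely supported $f$, depending on finitely many labels of $b$, with $\E\|\Phi f-\Pi_\cN\one_0\|^2\le\tau^2$. We have $\ip{\Phi f}{X-X'}=0$. Since $\Phi f$ takes finitely many values, all in $\ell_1$, it has a finite truncation $u$ with
\[
\E\|u-\Pi_\cN\one_0\|^2\le4\tau^2,\qquad\E\ip{u}{X-X'}^2\le\tau^2 .
\]
The amplitudes $\alpha$ are centered and independent of $b$, and $W^*\Pi_\cN=0$. Hence $\E\ip uX^2=\E\|W^*u\|^2\le C\tau^2$, and so $\E\ip{u}{X'}^2\le C\tau^2$.

Let $u_m$ be the same construction centered at $m$. As $m$ ranges over a square of side $n$, form the matrix $M$ with rows $W'^*u_m$ and the matrix $M_0$ with rows $W'^*\Pi_\cN\one_m$. For large $n$, the matrix $M$ involves only the labels and amplitudes in a fixed square of side $2n$. We restrict $\alpha'$ to that square. Then
\begin{gather*}
\|M_0\|\le C,\qquad\E\|M_0\|_\HS^2=\beta n^2,\\
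\E\|M-M_0\|_\HS^2+\E\|M\alpha'\|^2\le C\tau^2n^2 .
\end{gather*}
By the first line, there are $\gamma,\sigma,p_0>0$ such that, with probability at least $2p_0$, the matrix $M_0$ has at least $2\gamma n^2$ singular values above $2\sigma$. We combine this with the second line, using the inequalities of Markov and Weyl. For small $\tau$, with probability at least $p_0$, the matrix $M$ has at least $\gamma n^2$ singular values above $\sigma$, and
\begin{equation}\label{eq:small}
\|M\alpha'\|\le C\tau n,\qquad\|\alpha'\|\le Cn .
\end{equation}

For a fixed matrix with that many large singular values, \eqref{eq:small} confines $\alpha'$ to a product of two balls. One has dimension $\lceil\gamma n^2\rceil$ and radius $C\tau n$, and the other has radius $Cn$. The volume of this product is at most $C^{n^2}\tau^{\gamma n^2}$. The density of $\alpha'$ is at most $C^{n^2}$, and $M$ takes at most $C^{n^2}$ values because the labels range over a finite set. A union bound gives $p_0\le(C\tau^\gamma)^{n^2}$. This is false for small $\tau$ and large $n$.
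\end{proof}

We can now prove the theorem. By Lemma~\ref{lem:ent}, $\overline{\Pi_\Omega\cU}=\overline{\Pi_\Omega\cS}$, which has dimension at most $d$. Lemma~\ref{lem:rank}(ii) forces $\dim\cU=d$, and hence $\cS=\cS'$. Since two conditionally independent copies of $\cS$ coincide, $\cS$ is a function of $Y$.

Lemma~\ref{lem:rank}(ii) and \eqref{eq:rank} also show that $\Pi_\Omega$, and thus $\Phi$, is injective on $\cS$. The range of $\Pi_\cS\Phi$ is therefore dense in $\cS$. Given $\varepsilon>0$, let $f$ be the first finitely supported rational sequence, in a fixed enumeration, with $\|\Pi_\cS(\one_0-\Phi f)\|\le\varepsilon$. It is a function of $Y$ and also a function of the labels. Conditioning on the labels and using $W^*=W^*\Pi_\cS$, we find
\[
\E\big|X[0]-\ip fY\big|^2=\E\|W^*(\one_0-\Phi f)\|^2\le C\varepsilon^2 .
\]
Hence $X[0]$ is a limit in $L_2$ of functions of $Y$. \hfill$\square$

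\subsection{Proof of Theorem~\ref{thm:conv}}
By \eqref{eq:out} and compactness, there is an integer $T$ such that
\[
|u+ja(\xi)|^2\ge|u|^2+2/T
\]
for all $i$, $u\in\overline{U_i}$, $\xi\in\supp\varphi_i$, and $j\ne0$. For $1\le t\le T$, let \emph{ring} $t$ consist of the pixels with
\[
1-t/T\le|n/R|^2<1-(t-1)/T,
\]
and let $\|\cdot\|_{(t)}$ be the $\ell_2$ norm on it. Ring $1$ is the outermost.

Let $e=x-x'$ be the difference of two images. The inputs of head $i$ in $G(x)$ and $G(x')$ differ by $g_i*(e-AHe)$. This is the convolution of $e$ with
\[
g_i-K_{\hat g_i}=(g_i-\check\varphi_i)-K_{\hat g_i-\varphi_i}-\sum_{j\ne0}K_{\varphi_i,j} .
\]
By Proposition~\ref{prop:alias}(i), the first two terms have operator norm at most $C\eta$ on $\ell_2(D_{3R})$. The third equals $K_{\varphi_i}-\check\varphi_i$ and has norm at most $C$.

Take $n$ in cell $i$ and ring $t$, and $m$ in a ring $s\ge t$. On $\supp\varphi_i$, and for $j\ne0$, we have $|n/R+ja|^2\ge|m/R|^2+1/T$. Therefore,
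\[
|(n-m)/R+ja|\ge\sqrt{1+1/T}-1 .
\]
By Proposition~\ref{prop:alias}(ii), the third term is $O(R^{-3})$ at $n+q-m$ for all $q\in Q_i$. The rings $s\ge t$ thus contribute only $o(1)\|e\|$ through this term. It follows that
\begin{equation}\label{eq:ring}
\|G(x)-G(x')\|_{(t)}\le L_t\Big(\sum_{s<t}\|e\|_{(s)}+(\eta+o(1))\|e\|\Big).
\end{equation}
The constant $L_t$ depends on the heads and windows used in ring $t$, but not on the other heads or on $\eta$.

Let $L=\max(1,L_1,\dots,L_T)$ and $\lambda=1/(8L)$, and define
\[
\|e\|_*=\sum_{t=1}^T\lambda^t\|e\|_{(t)} .
\]
This norm satisfies $\lambda^T\|e\|\le\|e\|_*\le\|e\|$. Summing \eqref{eq:ring} gives
\[
\|G(x)-G(x')\|_*\le\big(2L\lambda+L\lambda^{-T}(\eta+o(1))\big)\|e\|_* .
\]
For $\eta\le\eta_0=\lambda^T/(8L)$ and large $R$, the factor is at most $\frac12$. Banach's theorem yields the unique fixed point and (ii). It also gives
\begin{equation}\label{eq:post}
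\|x^*-x\|_*\le2\|G(x)-x\|_*
\end{equation}
for every image $x$. By Proposition~\ref{prop:alias}(i), $G(x)$ is a $C$-Lipschitz function of $y$, and it equals $F(x)$ when $y=Hx$. This proves (iii). Taking for $x$ in \eqref{eq:post} the fixed point of another sinogram proves the Lipschitz claim in (i). \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:train}}
Suppose that $X[0]$ is a function of $\check\varphi_i*X$. By martingale convergence, it is a limit in $L_2$ of functions of finite windows of this field. Such functions are in turn limits in $L_2$ of ReLU networks. Indeed, networks with a bounded nonconstant activation are dense in $L_2$ of any finite measure \cite{hornik}, and a bounded ramp is a difference of two ReLUs. The loss \eqref{eq:loss} can therefore be made arbitrarily small.

(i) Every $\Sigma_u$ with $|u|\le1$ contains the strip of some unit vector, so it supports a function $\varphi$ that determines $X$. The support of $\varphi$ lies in $\Sigma_{u'}$ for all $u'$ near $u$. A finite subcover of the closed unit disk provides the cells and the functions $\varphi_i$. They fix the number $T$ of rings. We subdivide the cells so that each lies in one ring.

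Fix $\tau>0$. For $t=T,T-1,\dots,1$, choose the heads of ring $t$ with loss at most $\beta_t^2$, where
\[
\beta_t=\frac{\tau}{T}\prod_{s>t}(1+L_s)^{-1}.
\]
This is possible because $L_s$ is known as soon as the heads of ring $s$ are chosen. Then choose finite filters with tolerance $\eta\le\eta_0$.

All but $o(N)$ pixels have their receptive field inside $D_R$. At such a pixel of ring $t$, the root-mean-square value of $F(x)-x$ is at most $\beta_t+O(\eta)$. At the other pixels it is bounded. Put
\[
\varepsilon_t=\limsup_R\big(\E\|x^*-x\|_{(t)}^2/N\big)^{1/2}.
\]
By Theorem~\ref{thm:conv}(iii), these numbers are bounded uniformly in $\eta\le\eta_0$. Since $G(x)=F(x)$, we have
\[
x^*-x=G(x^*)-G(x)+F(x)-x .
\]
Inequality \eqref{eq:ring} then gives
\[
\varepsilon_t\le\beta_t+L_t\sum_{s<t}\varepsilon_s+O(\eta).
\]
By induction,
\[
\sum_t\varepsilon_t\le\sum_t\beta_t\prod_{s>t}(1+L_s)+O(\eta)=\tau+O(\eta).
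\]
It remains to take $\tau$, and then $\eta$, small enough.

(ii) The same covering argument gives cells and functions $\varphi_i$ with $|u\pm a|\ge1+c$ on $\overline{U_i}\times\supp\varphi_i$. By convexity, $|u+ja|\ge1+c$ for all $j\ne0$. In the proof of Theorem~\ref{thm:conv}, the aliasing term is then negligible for every $m\in D_R$. Hence
\[
\|F(Ay)-F(x)\|=\|G(0)-G(x)\|\le C(\eta+o(1))\|x\| .
\]
Choose heads with loss at most $\varepsilon/4$, and then choose $\eta$ small enough. \hfill$\square$

\end{document}
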